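# STRICTLY POSITIVE PRICES IN INFINITE NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A programme with infinitely many objectives is brought within the reach of duality theory by pricing the objectives, and the prices must give positive value to every improvement. For this reason Hanson [1], following Hurwicz [2], admits only those objective spaces in which every closed convex cone has a strictly positive continuous linear functional. The purpose of this paper is to determine which Banach spaces these are, and in which objective spaces the resulting duality theorem is true. The same questions govern the existence of bases for cones and of arbitrage-free prices.

Separable spaces are admissible by the theorem of Krein and Rutman [3], and separability has remained the usual hypothesis; see Borwein and Lewis [4] and Jahn [5]. Kreps [6] and Yan [7] sought a strictly positive price which is also non-negative on a second, larger cone. Jouini, Napp and Schachermayer [8] and Rokhlin [9] obtained their theorem under conditions of Lindelöf type, and counter-examples are known in particular spaces. Necessary and sufficient conditions on the space do not seem to have been given. The nearest result of that kind is due to Borwein and Vanderwerff [10], who characterised by semi-biorthogonal systems the spaces containing a closed convex set all of whose points are proper support points.

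It will be shown that a Banach space satisfies the restriction of Hurwicz and Hanson if and only if it has no uncountable biorthogonal system (Theorem 1). By theorems of Kunen and Todorcevic, the converse of the Krein–Rutman theorem is therefore false under the continuum hypothesis and true under the Proper Forcing Axiom (PFA).

For pointed cones the answer is different. Every pointed closed convex cone has a strictly positive functional if and only if no non-separable closed subspace has a Markushevich basis (Theorem 2). The conjugate of a separable space has this property precisely when that space does not contain $\ell_1$. Here, then, there are non-separable examples without any additional axiom.

The Kreps–Yan theorem holds for every closed convex cone which has a strictly positive functional if and only if the space has the following property (Theorem 3).

(E) *A system of continuous linear equations has a solution in a given closed convex set whenever each countable subsystem has one.*

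The most difficult result is that, under PFA, this is equivalent to Corson's property (C) (Theorem 4).

These results determine the objective spaces in which every properly maximal activity of every differentiable concave programme satisfying Slater's condition solves Hanson's dual problem at strictly positive prices (Theorem 5). The answer depends on which closed convex cones are allowed to order the objectives.

| Ordering cones allowed | Necessary and sufficient condition | Equivalent under PFA |
|---|---|---|
| all | no uncountable biorthogonal system | separability |
| all pointed cones | (E), and a countable total set of functionals | (C), and a countable total set of functionals |
| all with a strictly positive functional | (E) | (C) |

The middle column uses only the usual axioms of set theory. PFA cannot simply be omitted from the first line. Whether it can be omitted from the other two is left open.

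Two known methods are used. Lemma 1 is Mazur's construction of basic sequences in its transfinite form (see [11], Chapter 4), carried out for a seminorm. Theorem 4 uses Todorcevic's method of elementary submodels as side conditions, together with a maximal filter, as in the work of Balogh [12] and others on countable tightness. The idea of forcing summability in order to solve infinitely many linear equations exactly comes from Todorcevic [13]. One part of Theorem 4, that under PFA property (C) implies countable tightness of the conjugate ball, is due to Martínez-Cervantes and Poveda [14].

## 2. Notation and definitions

All spaces are real Banach spaces. A *cone* will always mean a non-empty, norm closed, convex cone. For a cone $P\subset\mathscr Y$ and a set $E\subset\mathscr Y^*$ write

$$P^*=\{y^*\in\mathscr Y^*: y^*(y)\ge0\text{ for all }y\in P\},\qquad E_\perp=\{y\in\mathscr Y: y^*(y)=0\text{ for all }y^*\in E\}.$$

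By the separation theorem $(P^*)_\perp=P\cap(-P)$. The cone is *pointed* if this subspace is $\{0\}$, and $E$ is *total* if $E_\perp=\{0\}$. A functional $y^*\in P^*$ is *strictly positive* on $P$ if

$$y^*(y)>0\quad\text{for all }y\in P\setminus(-P).$$

A *biorthogonal system* is a family $(y_\alpha,y_\alpha^*)$ in $\mathscr Y\times\mathscr Y^*$ with $y_\alpha^*(y_\alpha)=1$ and $y_\alpha^*(y_\beta)=0$ for $\alpha\ne\beta$. A *null vector* of the system is a point of the closed linear span of the $y_\alpha$ at which every $y_\alpha^*$ vanishes. The system is a *Markushevich basis* of that span if its only null vector is $0$. A null vector of a subsystem is a null vector of the whole system, since the omitted functionals vanish on the span of the retained vectors. The first uncountable ordinal is denoted by $\omega_1$.

The space has *property* (C) of Corson [15] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. Clearly (C) implies (E).

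Closures in a conjugate space $\mathscr Y^*$ are taken in the weak* topology. Its unit ball is *countably tight* if each point in the closure of a subset $A$ of the ball is in the closure of a countable subset of $A$.

The following known results will be needed.

(K1) Under the continuum hypothesis there is a non-separable Banach space with no uncountable biorthogonal system (Kunen; see [16], [11]).

(K2) Under PFA every non-separable Banach space has an uncountable biorthogonal system [13]. (The hypotheses used there, Martin's axiom for $\omega_1$ dense sets and the P-ideal dichotomy, follow from PFA.)

(K3) If the unit ball of $\mathscr Y^*$ is countably tight, then $\mathscr Y$ has property (C) [17].

(K4) Let $\mathscr X$ be separable. If $\mathscr X$ has no subspace isomorphic to $\ell_1$, the unit ball of $\mathscr X^{**}$ is countably tight [18], [19]. Otherwise $\mathscr X^*$ has a subspace isomorphic to $\ell_1(\omega_1)$ [20], [21]. The first case can occur with $\mathscr X^*$ non-separable [22].

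## 3. The restriction on the objective space

The first lemma produces a biorthogonal system from a set of equations which cannot be reduced to a countable one. The second produces a cone from a biorthogonal system.

LEMMA 1. Let $A\subset\mathscr Y$ and $E\subset\mathscr Y^*$. Suppose that $A$ does not meet $E_\perp$, but meets $D_\perp$ for every countable $D\subset E$. Then there is a biorthogonal system $(y_\alpha,y_\alpha^*)_{\alpha<\omega_1}$ whose vectors $y_\alpha$ lie in $A$ and whose null vectors lie in $E_\perp$.

PROOF. After multiplying its elements by positive numbers we may suppose that $E$ lies in the unit ball. Put

$$\rho(y)=\sup_{y^*\in E}|y^*(y)|.$$

This seminorm satisfies $\rho(y)\le\|y\|$ and vanishes exactly on $E_\perp$.

Choose vectors $y_\alpha$ and increasing countable sets $D_\alpha\subset E$ by recursion on $\alpha<\omega_1$. At stage $\alpha$ the linear span $V_\alpha$ of the earlier vectors is separable. Hence there is a countable $D_\alpha\subset E$, containing all the earlier sets, such that

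$$\rho(v)=\sup_{y^*\in D_\alpha}|y^*(v)|\quad\text{for all }v\in V_\alpha. \tag{1}$$

It is enough to arrange this on a countable dense set, since both sides are continuous. Take $y_\alpha\in A\cap(D_\alpha)_\perp$, and note that $\rho(y_\alpha)>0$.

Every member of $D_\alpha$ vanishes at $y_\beta$ for $\beta\ge\alpha$. So (1) gives, for each finite sum $v=\sum a_\beta y_\beta$,

$$\rho\Big(\sum_{\beta<\alpha}a_\beta y_\beta\Big)\le\rho(v). \tag{2}$$

Applying this at $\alpha$ and at $\alpha+1$ gives $|a_\alpha|\rho(y_\alpha)\le2\|v\|$. Thus the $y_\alpha$ are linearly independent, and their coefficient functionals extend by the Hahn–Banach theorem to elements $y_\alpha^*$ of $\mathscr Y^*$.

Let $y$ be a null vector, and let finite sums $v_n$ converge to $y$ in norm. Write $\pi_\alpha v$ for the truncated sum in (2). By (2) the limit

$$r(\alpha)=\lim_n\rho(\pi_\alpha v_n)$$

exists uniformly in $\alpha\le\omega_1$. We have $r(0)=0$. Also $r(\alpha+1)=r(\alpha)$, because $y_\alpha^*(v_n)\to0$. Each function $\alpha\mapsto\rho(\pi_\alpha v_n)$ is continuous at limit ordinals, since $v_n$ is a finite sum, and so $r$ is continuous there too. By induction $\rho(y)=r(\omega_1)=0$, that is, $y\in E_\perp$. ∎

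LEMMA 2. Let $(y_\alpha,y_\alpha^*)_{\alpha<\omega_1}$ be a biorthogonal system, let $V$ be the closed linear span of its vectors, and put

$$Q=\{y\in V: y_0^*(y)+y_\alpha^*(y)\ge0\text{ for all }\alpha<\omega_1\}. \tag{3}$$

Then $Q\cap(-Q)$ is the set of null vectors, and every $y_\alpha$ lies in $Q\setminus(-Q)$. Each member of $Q^*$ vanishes at all but countably many $y_\alpha$. In particular $Q$ has no strictly positive functional.

PROOF. The case $\alpha=0$ of (3) reads $y_0^*(y)\ge0$, and the first two assertions follow at once. For every finite set $F$ of non-zero indices, $y_0-\sum_{\alpha\in F}y_\alpha$ belongs to $Q$. Hence for $y^*\in Q^*$

$$\sum_{\alpha\in F}y^*(y_\alpha)\le y^*(y_0).$$

The terms are non-negative and the bound does not depend on $F$. So only countably many of the numbers $y^*(y_\alpha)$ differ from zero. ∎

THEOREM 1. The following conditions on a Banach space $\mathscr Y$ are equivalent.

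(i) Every cone in $\mathscr Y$ has a strictly positive functional.

(ii) $\mathscr Y$ has no uncountable biorthogonal system.

(iii) Every $E\subset\mathscr Y^*$ has a countable subset $D$ with $D_\perp=E_\perp$.

(iv) Every non-empty weak* closed convex set $K\subset\mathscr Y^*$ contains a point $k$ such that each $y\in\mathscr Y$ which attains its minimum over $K$ at $k$ is constant on $K$.

The points in (iv) form the weak* quasi-relative interior of $K$ in the sense of [4].

PROOF. Lemma 2 shows that (i) implies (ii). If (iii) fails for $E$, then Lemma 1 applies with $A=\mathscr Y\setminus E_\perp$. So (ii) implies (iii).

Assume (iii). Fix $k_0\in K$ and let $E$ be the intersection of $K-k_0$ with the unit ball. By convexity $E_\perp$ consists of the vectors which are constant on $K$. Choose $k_1,k_2,\ldots\in k_0+E$, with repetitions allowed, so that the common kernel of the $k_n-k_0$ is $E_\perp$. Put

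$$k=\sum_{n\ge0}2^{-n-1}k_n\in K.$$

If $y$ attains its minimum over $K$ at $k$, then $k_n(y)=k(y)$ for all $n\ge0$, and so $y\in E_\perp$. This proves (iv).

Finally apply (iv) to $K=P^*$. If $y\in P$ and $k(y)=0$, then $y$ attains its minimum at $k$. Hence it vanishes on $P^*$ and lies in $-P$. Thus $k$ is strictly positive on $P$. ∎

A separable space has no uncountable biorthogonal system. Together with (K1) and (K2) this gives the following.

COROLLARY 1. The statement "every cone in $\mathscr Y$ has a strictly positive functional if and only if $\mathscr Y$ is separable" holds for all Banach spaces under PFA, and fails for some Banach space under the continuum hypothesis. Provided that PFA is consistent, it is therefore independent of the usual axioms of set theory.

THEOREM 2. The following conditions on a Banach space $\mathscr Y$ are equivalent.

(i) Every pointed cone in $\mathscr Y$ has a strictly positive functional.

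(ii) No non-separable closed subspace of $\mathscr Y$ has a Markushevich basis.

(iii) Every total subset of $\mathscr Y^*$ has a countable total subset.

PROOF. Suppose that (ii) fails. Extending the functionals to $\mathscr Y$ and passing to a subsystem, we obtain a biorthogonal system indexed by $\omega_1$ whose only null vector is $0$. The cone (3) is then pointed, and (i) fails by Lemma 2.

Suppose that (iii) fails for $E$. Lemma 1, with $A=\mathscr Y\setminus\{0\}$, gives an uncountable system whose only null vector is $0$. Its closed span is non-separable, so (ii) fails.

Assume (iii), and let $P$ be pointed. The intersection of $P^*$ with the unit ball is total, and so contains a total sequence $(k_n)$. The functional $\sum2^{-n}k_n$ is strictly positive on $P$. ∎

## 4. The Kreps–Yan theorem

In applications the ordering cone usually has a strictly positive functional, and the difficulty is to find one which also supports the set of attainable values. Call $(P,Q)$ a *proper pair* if $P$ and $Q$ are cones and

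$$P\subset Q,\qquad P\cap(-Q)\subset-P. \tag{4}$$

A *price* for the pair is a member of $Q^*$ which is strictly positive on $P$. For pointed $P$, condition (4) is the absence of a free lunch in the cone $-Q$, and the existence of a price is the conclusion of the Kreps–Yan theorem.

THEOREM 3. The following conditions on a Banach space $\mathscr Y$ are equivalent.

(i) Every proper pair $(P,Q)$ in which $P$ has a strictly positive functional has a price.

(ii) Every such pair in which $P$ is also pointed has a price.

(iii) Every uncountable biorthogonal system has a null vector in the closed convex hull of its vectors.

(iv) $\mathscr Y$ has property (E).

PROOF. It is clear that (i) implies (ii).

Suppose that (iii) fails. Passing to a subsystem, we may assume that the offending system is indexed by $\omega_1$ and that its vectors are bounded. Their closed convex hull $B$ contains no null vector. In particular $0\notin B$, so some $b^*\in\mathscr Y^*$ satisfies $b^*\ge1$ on $B$.

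The set $P=\bigcup_{t\ge0}tB$ is closed. Indeed if $t_nb_n\to y$, then $t_n\le b^*(t_nb_n)$ is bounded, and we may assume that $t_n\to t$. If $t=0$ then $y=0$, and otherwise $y/t\in B$. Thus $P$ is a pointed cone on which $b^*$ is strictly positive.

The cone $Q$ in (3) contains $B$, and hence $P$. Every point of $P\cap(-Q)$ is a null vector, so $P\cap(-Q)=\{0\}$. The pair $(P,Q)$ is therefore proper. By Lemma 2 it has no price. Hence (ii) implies (iii).

Suppose next that (E) fails, for a closed convex set $B$ and equations $k_i(y)=c_i$. We may assume that the equations are homogeneous. For if some $c_j\ne0$, we can intersect $B$ with the hyperplane $k_j(y)=c_j$ and replace each equation by

$$(k_i-c_ic_j^{-1}k_j)(y)=0.$$

Now apply Lemma 1 with $A=B$ and $E=\{k_i\}$. The closed convex hull of the resulting vectors lies in $B$, while the null vectors lie in $E_\perp$, which does not meet $B$. Hence (iii) implies (iv).

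The last step is the familiar argument of Lindelöf type (compare [9]). Assume (E). Let $(P,Q)$ be proper, let $b^*$ be strictly positive on $P$, and put $B=\{y\in P:b^*(y)=1\}$. By (4) the equations $k(y)=0$, where $k\in Q^*$ and $\|k\|\le1$, have no common solution in $B$. So some sequence $(k_n)$ of these functionals has no common zero in $B$. Then $\sum2^{-n}k_n$ belongs to $Q^*$ and is positive on $B$. Every point of $P\setminus(-P)$ is a positive multiple of a point of $B$, so this functional is a price. ∎

COROLLARY 2. If $\mathscr Y$ has property (E) and $\mathscr Y^*$ has a countable total subset, then every pointed cone in $\mathscr Y$ has a strictly positive functional.

PROOF. Let $(b_n^*)$ be a total sequence and let $E$ be any total set. For each $n$ the equations $b_n^*(y)=1$ and $k(y)=0$, $k\in E$, are inconsistent. By (E) they remain so when $E$ is replaced by a suitable countable subset $D_n$. Then $\bigcup D_n$ is total, and Theorem 2 applies. ∎

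COROLLARY 3. For a separable Banach space $\mathscr X$ the following are equivalent.

(i) $\mathscr X$ has no subspace isomorphic to $\ell_1$.

(ii) Every norm closed pointed convex cone in $\mathscr X^*$ has a strictly positive functional in $\mathscr X^{**}$.

(iii) $\mathscr X^*$ satisfies the conditions of Theorem 3.

PROOF. If (i) holds, then $\mathscr X^*$ has (C) by (K4) and (K3), and hence has (E). A dense sequence in $\mathscr X$ is total on $\mathscr X^*$, so Corollary 2 gives (ii).

If (i) fails, then $\mathscr X^*$ contains $\ell_1(\omega_1)$. Its unit vectors form a Markushevich basis of that subspace, and their closed convex hull does not contain $0$. By Theorems 2 and 3, both (ii) and (iii) fail. ∎

By the last part of (K4), the Krein–Rutman theorem for pointed cones thus holds in some non-separable spaces without any additional axiom.

## 5. Corson's property

Property (E) concerns linear equations, whereas (C) concerns arbitrary convex constraints. To pass from one to the other, infinitely many equations have to be solved exactly. This will be done with the help of PFA, for which see [23].

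Write $q\le p$ when $q$ extends $p$ in a partially ordered set $\mathbb P$, and let $H(\lambda)$ denote the family of sets of hereditary cardinality less than $\lambda$. The set $\mathbb P$ is *proper* if the following holds for all large regular $\lambda$ and all countable elementary submodels $M$ of $H(\lambda)$ containing $\mathbb P$ and a fixed parameter. Each $p_0\in\mathbb P\cap M$ has an extension $p_1$ such that, for every dense open $\mathscr D\subset\mathbb P$ belonging to $M$, every $p\le p_1$ has a common extension with a member of $\mathscr D\cap M$. PFA asserts that for any $\omega_1$ dense subsets of a proper partially ordered set there is a filter meeting them all.

THEOREM 4. Assume PFA. The following conditions on a Banach space $\mathscr Y$ are equivalent.

(i) The unit ball of $\mathscr Y^*$ is countably tight.

(ii) $\mathscr Y$ has property (C).

(iii) $\mathscr Y$ satisfies the conditions of Theorem 3.

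(iv) There are no families $h_\alpha\in\mathscr Y^*$ and $w_\beta\in\mathscr Y$, indexed by $\omega_1$, such that

$$h_\alpha(w_\beta)=1\ \text{ for }\alpha\le\beta,\qquad h_\alpha(w_\beta)=0\ \text{ for }\alpha>\beta. \tag{5}$$

PROOF. By (K3), (i) implies (ii). Since (C) implies (E), (ii) implies (iii).

Suppose that (5) holds, and let $V$ be the closed span of the $w_\beta$. Any countably many of the equations $h_\alpha(y)=1$ are satisfied by some $w_\beta$. But each $y\in V$ lies in the closed span of countably many $w_\beta$, so that $h_\alpha(y)=0$ for large $\alpha$. Thus (E) fails, and (iii) implies (iv).

It remains to construct (5) when (i) fails. This is done in five steps.

*Step 1. A filter of sets of functionals.* For $A\subset\mathscr Y^*$ let $[A]$ be the union of the closures of the countable subsets of $A$. Call $A$ *countably closed* if $[A]=A$. Every set $[A]$ is countably closed.

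Since (i) fails, a translation gives a bounded set $A$ with $0\in\overline A$ and $0\notin[A]$. Put $C=[A]$. The sets

$$\{h\in C:|h(y)|\le\varepsilon\},\qquad y\in\mathscr Y,\ \varepsilon>0,$$

are countably closed and have the finite intersection property. Extend them to a maximal family $\mathscr F$ of countably closed subsets of $C$ with that property. Then $\mathscr F$ is closed under finite intersections, and contains every countably closed subset of $C$ which meets all its members.

It is also closed under countable intersections. For let $F,F_1,F_2,\ldots\in\mathscr F$, and choose $k_n\in F\cap F_1\cap\cdots\cap F_n$. The bounded sequence $(k_n)$ has a weak* cluster point, which lies in $F$ and in every $F_n$. So $\bigcap F_n$ meets every $F\in\mathscr F$, and belongs to $\mathscr F$. In particular

$$\{h\in C:h(y)=0\}\in\mathscr F\quad\text{for every }y\in\mathscr Y. \tag{6}$$

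Call a set $L\subset C$ *large* if it meets every member of $\mathscr F$. If $L$ is large then $[L]\in\mathscr F$.

*Step 2. Models.* Fix a regular $\theta$ so large that $\mathscr Y$, $\mathscr Y^*$, $\mathscr F$ and the family of all sets of finite sequences from $\mathscr Y^*$ belong to $H(\theta)$. A *model* will mean a countable elementary submodel $N$ of $H(\theta)$ with $\mathscr Y,C,\mathscr F\in N$. Recall that a countable set which belongs to a model is contained in it.

For a model $N$, the sets $F\cap N$ with $F\in\mathscr F\cap N$ have the finite intersection property, by elementarity. By weak* compactness we may choose

$$h_N\in\bigcap_{F\in\mathscr F\cap N}\overline{F\cap N}.$$

Each such $F$ is countably closed, and so contains $h_N$. In particular $h_N\in C$, whence $h_N\ne0$. Choose $v_N\in\mathscr Y$ with $h_N(v_N)=1$. The following facts hold.

(a) $h_N(y)=0$ for all $y\in\mathscr Y\cap N$.

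(b) If $L\subset C$, $L\in N$ and $h_N\in L$, then $L$ is large.

(c) If $L\in N$ is large, then $h_N\in\overline{L\cap N}$.

Fact (a) follows from (6). If the set $L$ in (b) were not large, it would be disjoint from some $F\in\mathscr F\cap N$, although both contain $h_N$.

For (c), note that $[L]\in\mathscr F\cap N$. By elementarity each point of $[L]\cap N$ lies in the closure of a countable subset of $L$ which belongs to $N$, and which is therefore contained in $N$. So $[L]\cap N\subset\overline{L\cap N}$, and (c) follows.

*Step 3. The partially ordered set.* An element $p$ of $\mathbb P$ consists of a finite sequence of models $N_1,\ldots,N_n$, positive integers $W_1,\ldots,W_n$ called their weights, and a positive rational $\varepsilon_p$. Writing $h_i=h_{N_i}$ and $v_i=v_{N_i}$, we require that

$$N_i,\ h_i,\ v_i\in N_{i+1}\qquad(i<n) \tag{7}$$

and

$$\|v_j\|+\sum_{i<j}W_i\,|h_i(v_j)-h_{i+1}(v_j)|<W_j\qquad(j\le n). \tag{8}$$

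Define $q\le p$ to mean the following. Every model of $p$ occurs in $q$ with the same weight, $\varepsilon_q\le\varepsilon_p$, and

$$|h_{N'}(v_K)-h_N(v_K)|\le\varepsilon_p-\varepsilon_q \tag{9}$$

whenever $K$ is a model of $p$, $N'$ is a model of $q$, and $N$ is the first model of $p$ which equals or follows $N'$. Nothing is required in (9) if there is no such $N$. The relation is transitive by the triangle inequality.

Two kinds of extension are always possible. One may decrease $\varepsilon_p$. One may also append any model containing all the $N_i,h_i,v_i$, giving it a weight large enough for (8).

*Step 4. $\mathbb P$ is proper.* Let $M$ be a countable elementary submodel of a large $H(\lambda)$, containing $\mathbb P$, $H(\theta)$, $\mathscr Y$, $C$, $\mathscr F$ and the map $N\mapsto(h_N,v_N)$. Then $M\cap H(\theta)$ is a model. Given $p_0\in\mathbb P\cap M$, form $p_1$ by appending this model.

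Let $\mathscr D\in M$ be dense and open, and let $p\le p_1$. After extending $p$ we may assume that $p\in\mathscr D$. Use the notation of Step 3 for $p$, and let $k$ be the index with $N_k=M\cap H(\theta)$. We shall find in $\mathscr D\cap M$ a copy of $p$ all of whose new functionals are close to $h_k$.

Consider the elements of $\mathscr D$ which have $n$ models, beginning with $N_1,\ldots,N_{k-1}$, and which have the same sequence of weights and the same rational as $p$. Let $T_n$ be the set of sequences $(h_{N'_k},\ldots,h_{N'_n})$ obtained from their remaining models $N'_k,\ldots,N'_n$. This set is defined from parameters in $M$ and lies in $H(\theta)$, so $T_n\in N_k$.

For $j=n,\ldots,k$, let $T_{j-1}$ consist of the sequences $s\in C^{\,j-k}$ for which

$$L_j(s)=\{h\in C:(s,h)\in T_j\}$$

is large. All the sets $T_j$ belong to $N_k$.

We have $(h_k,\ldots,h_n)\in T_n$. Suppose that $(h_k,\ldots,h_j)\in T_j$, where $j\ge k$. By (7) the set $L_j(h_k,\ldots,h_{j-1})$ belongs to $N_j$, and it contains $h_j$. It is large by (b), so $(h_k,\ldots,h_{j-1})\in T_{j-1}$. By downward induction the empty sequence belongs to $T_{k-1}$.

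Choose $\eta$ with $0<\eta\le\varepsilon_p/2$, so small that all the inequalities (8) for $p$ remain true when $2\eta\sum_{i\le n}W_i$ is added to their left sides. Put

$$U=\{h\in\mathscr Y^*:|h(v_j)-h_k(v_j)|<\eta\text{ for all }j\le n\}.$$

This is a weak* neighbourhood of $h_k$. We can choose $h'_k,\ldots,h'_n\in U\cap N_k$ successively, with $(h'_k,\ldots,h'_j)\in T_j$ at each stage. Indeed $L_j(h'_k,\ldots,h'_{j-1})$ is large and belongs to $N_k$, so by (c) it meets $U\cap N_k$.

By elementarity the resulting member of $T_n$ comes from some $q\in\mathscr D\cap M$, whose models are $N_1,\ldots,N_{k-1},N'_k,\ldots,N'_n$. Let $r$ have the models

$$N_1,\ldots,N_{k-1},\ N'_k,\ldots,N'_n,\ N_k,\ldots,N_n,$$

with their given weights, and put $\varepsilon_r=\varepsilon_p/2$.

Condition (7) holds for $r$, because the models, functionals and vectors of $q$ lie in $M\cap H(\theta)=N_k$. At the models of $q$ the inequalities (8) are unchanged. At $N_j$, where $j\ge k$, the sum in (8) changes in two ways. The term of weight $W_{k-1}$, if there is one, increases by at most $\eta W_{k-1}$. Each inserted model $N'_i$ contributes a new term of at most $2\eta W_i$. By the choice of $\eta$, (8) still holds. Thus $r\in\mathbb P$.

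The inserted functionals lie in $U$, so (9) holds and $r\le p$. Also $r\le q$, since the models of $q$ form an initial segment of those of $r$. Hence $\mathbb P$ is proper.

*Step 5. Exact solution of the equations.* By Step 3 the following sets are dense: for each positive integer $m$, the set of $p$ with $\varepsilon_p<1/m$; and for each $\xi<\omega_1$, the set of $p$ having a model which contains $\xi$. By PFA there is a filter $G$ meeting all of them.

Any finitely many models which occur in elements of $G$ occur together in one element of $G$. So these models have well defined weights and form a chain under membership. The countable ordinals $N\cap\omega_1$ increase strictly along the chain and are unbounded in $\omega_1$. We may therefore enumerate the chain increasingly as $(N_\alpha)_{\alpha<\omega_1}$. Write $h_\alpha,v_\alpha,W_\alpha$ for the corresponding functionals, vectors and weights. By (7) and (a),

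$$h_\beta(v_\beta)=1,\qquad h_\alpha(v_\beta)=0\quad\text{for }\alpha>\beta. \tag{10}$$

For $\alpha<\beta$ put $c_{\alpha\beta}=h_\alpha(v_\beta)-h_{\alpha+1}(v_\beta)$. Given finitely many $\alpha<\beta$, some element of $G$ contains $N_\beta$ and all the corresponding pairs $N_\alpha,N_{\alpha+1}$. Each of these pairs is consecutive in that element. So (8) gives

$$\|v_\beta\|+\sum_{\alpha<\beta}W_\alpha|c_{\alpha\beta}|\le W_\beta. \tag{11}$$

In particular $\sum_{\alpha<\beta}c_{\alpha\beta}$ converges absolutely.

Let $\delta\le\beta$ be a limit ordinal. Take $p\in G$ containing $N_\delta$ and $N_\beta$, with $\varepsilon_p<1/m$. For all sufficiently large $\alpha<\delta$, the first model of $p$ which equals or follows $N_\alpha$ is $N_\delta$. Applying (9) to an extension of $p$ in $G$ which contains $N_\alpha$, we obtain $|h_\alpha(v_\beta)-h_\delta(v_\beta)|<1/m$. Thus $h_\alpha(v_\beta)\to h_\delta(v_\beta)$ as $\alpha$ increases to $\delta$.

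It follows, by transfinite induction on the upper limit of summation, that the sums of the $c_{\alpha\beta}$ telescope. Hence

$$\sum_{\gamma\le\alpha<\beta}c_{\alpha\beta}=h_\gamma(v_\beta)-1\qquad(\gamma\le\beta). \tag{12}$$

Now define recursively

$$w_\beta=v_\beta-\sum_{\alpha<\beta}c_{\alpha\beta}\,w_\alpha. \tag{13}$$

Suppose that each $w_\alpha$ with $\alpha<\beta$ has norm at most $W_\alpha$ and satisfies (5). By (11) the series in (13) converges absolutely, and $\|w_\beta\|\le W_\beta$. For $\gamma>\beta$ we have $h_\gamma(w_\beta)=0$, by (10) and the inductive hypothesis. For $\gamma\le\beta$, (12) gives

$$h_\gamma(w_\beta)=h_\gamma(v_\beta)-\sum_{\gamma\le\alpha<\beta}c_{\alpha\beta}=1.$$

This establishes (5), and so (iv) implies (i). ∎

Note that the set $V$ used at the beginning of the proof is an intersection of closed hyperplanes. Under PFA, therefore, property (C) need only be tested on families of closed hyperplanes.

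## 6. The dual problem

Let the activity, objective and constraint spaces $\mathscr X,\mathscr Y,\mathscr Z$ be ordered by cones $P_x,P_y,P_z$. Let $f:\mathscr X\to\mathscr Y$ and $g:\mathscr X\to\mathscr Z$ be Fréchet differentiable, and concave for these orderings. The programme $\langle f,g\rangle$ seeks maximal values of $f$ on

$$S=P_x\cap g^{-1}(P_z).$$

Every programme in this section is assumed to satisfy Slater's condition, that $g(x)$ is an interior point of $P_z$ for some $x\in P_x$.

For $x_0\in S$ let $Q(x_0)$ be the smallest cone containing $P_y$ and $f(x_0)-f(S)$. As in Hurwicz [2], call $x_0$ *properly maximal* if $(P_y,Q(x_0))$ is a proper pair. Such an activity is maximal. For if $x\in S$ and $f(x)-f(x_0)\in P_y$, then this vector lies in $-Q(x_0)$, and hence in $-P_y$.

Given $y_0^*\in P_y^*$, put $\Phi(x,z^*)=y_0^*(f(x))+z^*(g(x))$, and let $\delta_x\Phi((x,z^*);x^1)$ denote its differential in $x$ with increment $x^1$. The dual problem of [1] is

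$$\text{minimise}\quad t(x,z^*)=\Phi(x,z^*)-\delta_x\Phi((x,z^*);x) \tag{14}$$

$$\text{subject to}\quad x\in P_x,\quad z^*\in P_z^*,\quad\delta_x\Phi((x,z^*);x^1)\le0\ \text{ for all }x^1\in P_x. \tag{15}$$

Say that *duality holds at* $x_0\in S$ if, for some $y_0^*$ strictly positive on $P_y$ and some $z_0^*$, the pair $(x_0,z_0^*)$ solves (14), (15) and $t(x_0,z_0^*)=y_0^*(f(x_0))$. Call the ordering cone $P_y$ *admissible* if duality holds at every properly maximal activity of every such programme whose objectives are ordered by $P_y$.

THEOREM 5. If duality holds at $x_0$, then $x_0$ is properly maximal. Moreover, for any Banach space $\mathscr Y$:

(i) all cones in $\mathscr Y$ are admissible if and only if $\mathscr Y$ has no uncountable biorthogonal system;

(ii) all pointed cones are admissible if and only if $\mathscr Y$ has property (E) and $\mathscr Y^*$ has a countable total subset;

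(iii) all cones which have a strictly positive functional are admissible if and only if $\mathscr Y$ has property (E).

Under PFA the condition in (i) is equivalent to separability, and (E) may be replaced by (C) in (ii) and (iii).

PROOF. It will first be shown that duality holds at $x_0$ exactly when some member of $Q(x_0)^*$ is strictly positive on $P_y$.

If $x'\in S$ and $(x,z^*)$ satisfies (15), concavity gives

$$y_0^*(f(x'))\le\Phi(x',z^*)\le\Phi(x,z^*)+\delta_x\Phi((x,z^*);x'-x)\le t(x,z^*). \tag{16}$$

So if duality holds at $x_0$, then $x_0$ maximises $y_0^*\circ f$ on $S$, and $y_0^*\in Q(x_0)^*$. This functional vanishes on $P_y\cap(-Q(x_0))$, which by strict positivity is then contained in $-P_y$. Hence $x_0$ is properly maximal.

Conversely let $y_0^*\in Q(x_0)^*$ be strictly positive on $P_y$. Then $x_0$ maximises the concave function $y_0^*\circ f$ on $S$. By the Lagrange multiplier theorem under Slater's condition ([24], §8.3), there is $z_0^*\in P_z^*$ such that $z_0^*(g(x_0))=0$ and $x_0$ maximises $\Phi(\cdot,z_0^*)$ on $P_x$. Since $P_x$ is a cone, $(x_0,z_0^*)$ satisfies (15) and $\delta_x\Phi((x_0,z_0^*);x_0)=0$. Therefore $t(x_0,z_0^*)=y_0^*(f(x_0))$, and this is the minimum by (16). This last deduction is that of Hanson's Theorem 1.

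Next, every proper pair $(P,Q)$ arises from a linear programme. Take

$$\mathscr X=\mathscr Y,\quad P_x=Q,\quad P_y=P,\quad f(x)=-x,\quad\mathscr Z=\mathbb R,\quad P_z=[0,\infty),\quad g(x)=1.$$

Then $Q(0)=Q$. Consequently a cone $P$ is admissible if and only if every proper pair $(P,Q)$ has a price. Taking $Q=P$ shows that an admissible cone has a strictly positive functional.

By (4), a functional which is strictly positive on $Q$ is a price for the proper pair $(P,Q)$. So (i) follows from Theorem 1. Assertion (iii) follows from Theorem 3.

If all pointed cones are admissible, then $\mathscr Y$ has (E) by Theorem 3(ii). Also $\mathscr Y^*$, being total, has a countable total subset by Theorem 2. The converse follows from Corollary 2 and (iii). This proves (ii).

The final assertion follows from (K2) and Theorem 4. ∎

These conditions concern all the orderings of a given class at once, and a particular ordering may be admissible although they fail. For example $L^\infty[0,1]$ fails (E) by Corollary 3, whereas the Kreps–Yan theorem holds for its natural cone [9].

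## References

[1] Hanson, M. A., "Infinite non-linear programming", J. Austral. Math. Soc., **3**, 294–300, 1963.

[2] Hurwicz, L., "Programming in linear spaces", Studies in Linear and Non-Linear Programming, Stanford University Press, 1958.

[3] Krein, M. G. and M. A. Rutman, "Linear operators leaving invariant a cone in a Banach space", Uspekhi Mat. Nauk, **3**, no. 1, 3–95, 1948.

[4] Borwein, J. M. and A. S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory", Math. Programming, **57**, 15–48, 1992.

[5] Jahn, J., "Vector Optimization: Theory, Applications, and Extensions", 2nd ed., Springer, 2011.

[6] Kreps, D. M., "Arbitrage and equilibrium in economies with infinitely many commodities", J. Math. Econom., **8**, 15–35, 1981.

[7] Yan, J.-A., "Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$", Séminaire de Probabilités XIV, Lecture Notes in Math., **784**, 220–222, 1980.

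[8] Jouini, E., C. Napp and W. Schachermayer, "Arbitrage and state price deflators in a general intertemporal framework", J. Math. Econom., **41**, 722–734, 2005.

[9] Rokhlin, D. B., "The Kreps–Yan theorem for $L^\infty$", Int. J. Math. Math. Sci., no. 17, 2749–2756, 2005.

[10] Borwein, J. M. and J. D. Vanderwerff, "Banach spaces that admit support sets", Proc. Amer. Math. Soc., **124**, 751–755, 1996.

[11] Hájek, P., V. Montesinos, J. Vanderwerff and V. Zizler, "Biorthogonal Systems in Banach Spaces", Springer, 2008.

[12] Balogh, Z., "On compact Hausdorff spaces of countable tightness", Proc. Amer. Math. Soc., **105**, 755–764, 1989.

[13] Todorcevic, S., "Biorthogonal systems and quotient spaces via Baire category methods", Math. Ann., **335**, 687–715, 2006.

[14] Martínez-Cervantes, G. and A. Poveda, "On the property (C) of Corson and other sequential properties of Banach spaces", J. Math. Anal. Appl., 2023.

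[15] Corson, H. H., "The weak topology of a Banach space", Trans. Amer. Math. Soc., **101**, 1–15, 1961.

[16] Negrepontis, S., "Banach spaces and topology", Handbook of Set-Theoretic Topology, North-Holland, 1984.

[17] Pol, R., "On a question of H. H. Corson and some related problems", Fund. Math., **109**, 143–154, 1980.

[18] Odell, E. and H. P. Rosenthal, "A double-dual characterization of separable Banach spaces containing $\ell^1$", Israel J. Math., **20**, 375–384, 1975.

[19] Bourgain, J., D. H. Fremlin and M. Talagrand, "Pointwise compact sets of Baire-measurable functions", Amer. J. Math., **100**, 845–886, 1978.

[20] Pełczyński, A., "On Banach spaces containing $L_1(\mu)$", Studia Math., **30**, 231–246, 1968.

[21] Hagler, J., "Some more Banach spaces which contain $\ell^1$", Studia Math., **46**, 35–42, 1973.

[22] James, R. C., "A separable somewhat reflexive Banach space with nonseparable dual", Bull. Amer. Math. Soc., **80**, 738–743, 1974.

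[23] Baumgartner, J. E., "Applications of the Proper Forcing Axiom", Handbook of Set-Theoretic Topology, North-Holland, 1984.

[24] Luenberger, D. G., "Optimization by Vector Space Methods", Wiley, New York, 1969.
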